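# The Price of Ellipticity in Unbiased Estimation of the Hessian for Partially Observed Diffusions with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the coefficients are needed to estimate the score ($k=1$) and the Hessian ($k=2$) of the log-likelihood of a partially observed diffusion. The unbiased Hessian estimator of Chada, Jasra and Yu requires uniform ellipticity. We determine the price of weakening this assumption when the diffusion matrix is constant with singular values in $[\lambda,1]$, the coefficients are bounded with Hölder smoothness $s\ge1$, and there is a fixed number of observations with densities bounded below. Put $\kappa=2(k-s)+2/(s+1)$. If $\kappa>0$, every randomized algorithm with root mean square error $\varepsilon$ needs of order $\lambda^{-\kappa}\varepsilon^{-2}$ evaluations in the worst case. This holds for $\varepsilon$ in any prescribed polynomial range below a constant times $\lambda^{s-k}$, once the dimension exceeds a constant depending on that range. For $\varepsilon\le1$ an unbiased estimator attains the bound up to a factor $\log^3(2/\lambda)$. Without ellipticity, for $s>k$ and dimension at least 8, an unbiased estimator with finite variance and a finite expected number of evaluations exists if $\kappa<0$ and does not exist if $\kappa>0$. The critical smoothness is thus $\sqrt2$ for the score and $(1+\sqrt{13})/2$ for the Hessian.

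## 1 Introduction

Diffusion models in neuroscience, mechanics and signal processing are often driven by noise that is strong in some directions and weak or absent in others. We consider models of the form

$$dX_t=a_\theta(X_t)\,dt+\sigma\,dW_t,\qquad X_0=0\in\mathbb R^d,\tag{1.1}$$

where $\theta$ is a parameter, $\sigma$ is a constant $d\times d$ matrix and $W$ is a standard Brownian motion. The process is seen only through noisy observations at times $1,\dots,n$. Fitting $\theta$ by gradient or Newton methods requires the score and the Hessian of the log-likelihood.

Heng, Houssineau and Jasra [11] estimated the score without bias, by combining coupled conditional particle filters with the randomization of [15, 18]. Chada, Jasra and Yu [5] extended this to the Hessian. Both constructions rest on Girsanov's theorem and assume uniform ellipticity. All the examples in [5] have constant $\sigma$, and one is an elliptic version of the FitzHugh–Nagumo model, whose usual form is degenerate [7].

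The dependence on the smallest singular value $\lambda$ of $\sigma$ is severe. Take $d=1$, $a_\theta=\theta$, $\sigma=\lambda$ and uninformative observations. At $\theta=0$ the estimator of [5] is $\lambda^{-2}$ times a random variable whose law does not involve $\lambda$. It therefore needs of order $\lambda^{-4}\varepsilon^{-2}$ replications to reach root mean square error (RMSE) $\varepsilon$. With the recommended distributions for the random level, each replication has infinite expected cost. It is natural to ask how much of this a different method could avoid.

For expectations of elliptic diffusions with constant $\sigma$, finite variance and finite expected cost are attainable together [12]. Multilevel Monte Carlo [9] has been developed for sensitivities [3] and for hypoelliptic models with smooth coefficients [13]. On the side of lower bounds, Petras and Ritter [17] treat expectations for a fixed nondegenerate noise. Müller-Gronbach and Yaroslavtseva [16] obtain arbitrarily slow convergence for degenerate equations, but their drifts have no uniform Lipschitz bound. There are also sharp lower bounds for approximating paths [4, 8]. These do not apply to a likelihood, since an algorithm for it need not approximate any path. We know of no earlier result giving the optimal dependence on $\lambda$ for the score or the Hessian.

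In this work we find that dependence, up to a logarithmic factor. The cost is the number of evaluations of the coefficients, and the models are bounded, have Hölder smoothness $s$, and have observation densities bounded below. For a fixed small $\varepsilon$ and $d\ge16$, the optimal worst-case cost as $\lambda\to0$ is as follows.

| Coefficients | Score | Hessian |
|---|---|---|
| Lipschitz ($s=1$) | $\lambda^{-1}$ | $\lambda^{-3}$ |
| Lipschitz gradient ($s=2$) | bounded | $\lambda^{-2/3}$ |
| $s>(1+\sqrt{13})/2\approx2.303$ | bounded | bounded |

The lower bounds hold for all randomized algorithms, and the upper bounds are attained by unbiased ones. Under Lipschitz bounds, the order $\lambda^{-4}$ above can therefore be improved to $\lambda^{-3}$, up to logarithms, and no further. For $\lambda=0$, $d\ge8$ and $2<s<(1+\sqrt{13})/2$, the Hessian exists and is uniformly bounded, yet no unbiased estimator has finite variance and finite expected cost on every model.

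### 1.1 Outline

Section 2 defines the models and the cost, and states the lower bounds. Section 3 describes the estimators that match them. Section 4 presents the hard examples, and Section 5 is a summary. The proofs are in the two appendices.

## 2 Model

This section fixes the class of models and the class of algorithms. It ends with the lower bounds.

### 2.1 Notation

Let $s=j+\alpha$ with $j\in\mathbb N_0$ and $\alpha\in(0,1]$. Then $\|f\|_{\mathcal C^s}$ is the largest of the supremum norms of the partial derivatives of $f$ of order at most $j$ and the $\alpha$-Hölder constants of those of order $j$, taken componentwise. Thus $\mathcal C^1$ means bounded and Lipschitz. The supremum norm is $\|f\|_{\mathcal C^0}$.

We write $\|\cdot\|_q$ for the $\mathbb L_q$-norm of a random variable, $^*$ for transposition without conjugation, and $\Delta_l=2^{-l}$. Constants $c,C\in(0,\infty)$ may change from line to line. They never depend on $\lambda$, on $\varepsilon$, on a step size or on the particular model.

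### 2.2 Diffusion Process

Fix $d,n\in\mathbb N$ and $\Lambda\ge2$. For observations $y_1,\dots,y_n$ with conditional density $g_\theta$, the likelihood is

$$p(\theta)=\mathbb E_\theta[\varphi_\theta(X_1,\dots,X_n)],\qquad \varphi_\theta(x_1,\dots,x_n)=\prod_{t=1}^n g_\theta(y_t|x_t).$$

We take $\theta$ scalar, since the entries of a Hessian matrix follow from directional derivatives by polarization. The targets are

$$\mathfrak L_k=(\log p)^{(k)}(0),\qquad k\in\{1,2\}.$$

The formulas for these quantities in [5] involve only two $\theta$-derivatives of the coefficients at the point of interest. We therefore replace $a_\theta$ and $g_\theta$ by their quadratic Taylor polynomials in $\theta$.

For $s\ge1$ and $\lambda\in[0,1]$, let $\mathcal M(s,\lambda)$ be the class of such models that satisfy the following conditions.

1. The singular values of $\sigma$ lie in $[\lambda,1]$.
2. The functions $\partial_\theta^j a_\theta$ and $\partial_\theta^j g_\theta(y_t|\cdot)$ at $\theta=0$ have $\mathcal C^s$-norm at most $\Lambda$, for $0\le j\le2$ and $1\le t\le n$.
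3. $g_0(y_t|\cdot)\ge1/\Lambda$ for $1\le t\le n$.

For $s=1$ and $\lambda>0$, these are quantitative forms of the boundedness and Lipschitz conditions (D1–2) of [5] for constant $\sigma$, with $\partial_\theta^2g_\theta$ included. The derivative $\mathfrak L_k$ exists if $\lambda>0$ or $s>k$ (see Appendix B).

### 2.3 Cost

An algorithm knows $\sigma$ and the parameters of the class. One *evaluation* returns the functions in condition 2, and their partial derivatives of order less than $s$, at one point of $\mathbb R^d$. The points, the decision to stop and the output may depend measurably on earlier answers and on an arbitrary random input. The *cost* is the number of evaluations. The estimators of [5, 11] are algorithms of this kind.

Let $N_k(\varepsilon;s,\lambda)$ be the infimum of the worst-case expected cost, over algorithms that estimate $\mathfrak L_k$ with RMSE at most $\varepsilon$ on every model in $\mathcal M(s,\lambda)$. Set

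$$\kappa_k(s)=2(k-s)+\frac2{s+1},\qquad s_1=\sqrt2,\qquad s_2=\frac{1+\sqrt{13}}2 .$$

The three conditions $\kappa_k(s)>0$, $(s-k)(s+1)<1$ and $s<s_k$ are equivalent.

### 2.4 Lower Bounds

The following two results are proved in Appendix A.

**Theorem 2.1.** *Let $k\in\{1,2\}$, $1\le s<s_k$, $A>0$ and $d\ge6+2\lceil2(s+1)A\rceil$. There is $c>0$ such that*

$$N_k(\varepsilon;s,\lambda)\ge c\,\lambda^{-\kappa_k(s)}\varepsilon^{-2}$$

*whenever $0<\lambda\le c$ and $\lambda^{s-k+A}\le\varepsilon\le c\lambda^{s-k}$.*

**Theorem 2.2.** *Let $k\in\{1,2\}$ and $k<s<s_k$.*

*(i) If $d\ge6$, there is $c>0$ such that $N_k(\varepsilon;s,0)\ge c\,\varepsilon^{-2/((s-k)(s+1))}$ for $0<\varepsilon\le c$.*

*(ii) If $d\ge8$, no algorithm is unbiased for $\mathfrak L_k$, with finite variance and finite expected cost, on every model in $\mathcal M(s,0)$.*

Part (ii) does not ask that the variance or the cost be bounded uniformly over the class.

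## 3 Algorithm

We now construct estimators that match these bounds. They use function values only. We assume $s<3$, since a smoother model belongs to such a class after enlarging $\Lambda$.

### 3.1 Strategy

Suppose that $\mu=\sum_i\mathbb E[\Xi_i]$. Suppose also that, throughout the class, $\|\Xi_i\|_2\le v_i$ and $\Xi_i$ can be simulated at expected cost at most $c_i$, where $c_i\ge1$. We call this an *expansion of $\mu$ of weight* $S=\sum_iv_i\sqrt{c_i}$. Note that $|\mu|\le S$.

If $S<\infty$, draw an independent Poisson number of independent copies of each $\Xi_i$, with mean $m_i=Sv_i/(\varepsilon^2\sqrt{c_i})$. Divide each copy of $\Xi_i$ by $m_i$ and add all the results. This is a form of the randomization in [15, 18]. The sum has finitely many terms, it is unbiased for $\mu$, and

$$\text{variance}\le\sum_i\frac{v_i^2}{m_i}=\varepsilon^2,\qquad \text{expected cost}\le\sum_im_ic_i=\frac{S^2}{\varepsilon^2}.\tag{3.1}$$

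We seek expansions of small weight for $p'(0)$, $p''(0)$ and $1/p(0)$.

### 3.2 Time-Discretization

Choose points $(\mathsf t_i,\mathsf w_i)\in\mathbb R\times\mathbb R^d$ that are unisolvent for polynomials of total degree at most $\lceil s\rceil-1$. Let $L_i$ be their Lagrange polynomials. At level $l$ put $h=\Delta_l$ and $t_j=jh$. Let the $U_j$ be uniform on $[t_j,t_{j+1})$, independent of each other and of $W$.

Start from $X_0^l=0$. Given $x=X^l_{t_j}$, define for $t\in[t_j,t_{j+1})$

$$x_i=x+h\mathsf t_ia_\theta(x)+\sqrt h\,\sigma\mathsf w_i,\qquad \ell_i(t)=L_i\Big(\frac{t-t_j}h,\frac{W_t-W_{t_j}}{\sqrt h}\Big),\qquad I_t=\sum_i\ell_i(t)a_\theta(x_i),$$

$$X^l_t=x+\int_{t_j}^tI_{t'}\,dt'+\sigma(W_t-W_{t_j}),\qquad \mathcal E_t=a_\theta(X_t^l)-I_t,\qquad X^l_{t_{j+1}}=X^l_{t_{j+1}-}+h\,\mathcal E_{U_j}.\tag{3.2}$$

Each step uses a bounded number of evaluations. For $s=1$, with the single point $(0,0)$, this is the scheme of Kruse and Wu [14]. Interpolation followed by a randomized correction is used for ordinary differential equations in [6].

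Let $F(\theta)$, $F^l(\theta)$ and $\tilde F^l(\theta)$ denote $\varphi_\theta$ evaluated along the exact solution, the scheme (3.2) and the Euler scheme with step $\Delta_l$, respectively. All levels share $W$, and all values of $\theta$ share $W$ and the $U_j$. Objects at level $-1$ are zero.

### 3.3 Computing $p^{(k)}(0)$

Write

$$D^1_\eta f=\frac{f(\eta)-f(-\eta)}{2\eta},\qquad D_\eta^2f=\frac{f(\eta)-2f(0)+f(-\eta)}{\eta^2},\qquad u_l=\Delta_l^{(s+1)/2}.$$

Without ellipticity, for $s>k$, we use

$$p^{(k)}(0)=\sum_{l\ge0}\mathbb E\big[D^k_{u_l}F^l-D^k_{u_{l-1}}F^{l-1}\big].\tag{3.3}$$

For $\lambda>0$ and $s<s_k$, we instead keep the increment $\eta$ close to $\lambda$, and use

$$D_\eta^kp=\sum_{l\ge0}\mathbb E\big[D_\eta^k(F^l-F^{l-1})\big].\tag{3.4}$$

These differences are combined by Richardson extrapolation:

$$R_Qf=\sum_{j=1}^Q\Big(\prod_{i\le Q,\ i\ne j}\frac{i^2}{i^2-j^2}\Big)D^k_{j\lambda/(2Q)}f,\qquad K_Qf=f^{(k)}(0)-R_Qf .$$

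Girsanov's theorem is needed only for the very small remainder $K_Qp$. Let $\tilde X$ be the level-$l$ Euler scheme at $\theta=0$, and let $\underline t$ be the last grid point not exceeding $t$. For $z\in\mathbb C$ put $\beta_z=\sigma^{-1}(a_z-a_0)$ and

$$\Gamma^l(z)=\varphi_z(\tilde X_1,\dots,\tilde X_n)\exp\Big\{\int_0^n\beta_z(\tilde X_{\underline t})^*dW_t-\frac12\int_0^n(\beta_z^*\beta_z)(\tilde X_{\underline t})\,dt\Big\}.$$

This entire function is determined by the evaluations along one path. Girsanov's theorem gives $\mathbb E[\Gamma^l(\theta)]=\mathbb E[\tilde F^l(\theta)]$ for real $\theta$. With $Q=\lceil26\log_2(2/\lambda)\rceil$, our expansion is

$$p^{(k)}(0)=R_Qp+\sum_{l\ge0}\mathbb E\Big[K_{Q\vee l}(\Gamma^l-\Gamma^{l-1})+(R_{Q\vee l}-R_Q)(\tilde F^l-\tilde F^{l-1})\Big],\tag{3.5}$$

where each term of $R_Qp$ is expanded by (3.4).

### 3.4 Estimate and Remarks

Let $P_1,P_2,\dots$ be independent unbiased estimators of $p(0)$ with variance at most one, obtained from $p(0)=\sum_l\mathbb E[F^l(0)-F^{l-1}(0)]$. For the reciprocal we use a geometric series, as in [2]:

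$$\frac1{p(0)}=\sum_{i\ge0}\mathbb E\Big[\varpi\prod_{j=1}^i(1-\varpi P_j)\Big],\qquad\varpi=\frac{\Lambda^{-n}}{1+\Lambda^{2n}}.\tag{3.6}$$

The final estimator replaces every factor in

$$\mathfrak L_k=p^{(k)}(0)\cdot\frac1{p(0)}-(k-1)\,p'(0)\cdot p'(0)\cdot\frac1{p(0)}\cdot\frac1{p(0)}\tag{3.7}$$

by an independent estimator from Section 3.1. The following result is proved in Appendix B.

**Theorem 3.1.** *Let $k\in\{1,2\}$, $d\in\mathbb N$ and $\varepsilon\in(0,1]$.*

*(i) Let $1\le s<s_k$ and $\lambda\in(0,1]$. On $\mathcal M(s,\lambda)$ there is an unbiased estimator of $\mathfrak L_k$ with variance at most $\varepsilon^2$ and expected cost at most $C\lambda^{-\kappa_k(s)}\log^3(2/\lambda)\,\varepsilon^{-2}$.*

*(ii) Let $s>s_k$. On $\mathcal M(s,0)$ there is an unbiased estimator of $\mathfrak L_k$ with variance at most $\varepsilon^2$ and expected cost at most $C\varepsilon^{-2}$.*

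*(iii) Let $k<s<s_k$. Then $N_k(\varepsilon;s,0)\le C\varepsilon^{-2/((s-k)(s+1))}$.*

**Remark 3.1.** The cost counts evaluations only. For $s\le2$, the paths can be simulated from Gaussian and uniform variables. For $s>2$, the scheme (3.2) also uses time integrals of quadratic polynomials in $W$, whose simulation is not charged. The constants may grow quickly with $d$ and $n$. The purpose of Theorem 3.1 is to show that the exponents in Section 2.4 are exact.

## 4 Examples

This section constructs the models behind the lower bounds. They are triangular systems with a clock coordinate, as in [10, 16], and they use bumps with random signs, following Bakhvalov [1].

The exponent has a simple explanation. A three-dimensional Brownian path meets about $r^{-2}$ cubes of side $r$, and spends a time of about $r^2$ in each. Place a bump of height $\pm r^s$ in every cube, with signs biased by $\pm r$. The integral of these bumps along the path then has mean and fluctuation both of order $r^{s+1}$. So the diffusion feels the direction of the bias, provided $\lambda\le r^{s+1}$. An algorithm needs about $r^{-2}$ evaluations to detect it.

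### 4.1 A single scale

Fix $m\in\mathbb N_0$ and the following smooth functions.

- The bump $b:\mathbb R\to[0,1]$ is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}b(\cdot-j)=1$. For a vector, $b$ denotes the product over coordinates.
- The function $\chi_1\ge0$ is nonzero and supported in $[0,1/4]$. It is small enough that $\chi_1(\tau)\arctan(v)$ has $\mathcal C^s$-norm at most one.
- The function $\chi_2:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/2]$ and equals one on $[2/3,\infty)$.
- We set $\psi_1=-\cos$ and $\psi_2=-\sin$, so that $\psi_k^{(k)}=\sin$.

Let $\rho\in(0,1)$, $r=\rho^{1/(s+1)}$ and $0\le\lambda\le\rho$. Let $K\le1/r$ be a positive integer, and put $\mathsf I=\{-K,\dots,K\}^m$ and $M=|\mathsf I|$.

The state is $(w,v,\tau,z,x,\zeta)\in\mathbb R^3\times\mathbb R^m\times\mathbb R\times\mathbb R^m\times\mathbb R\times\mathbb R$. The coordinates $w$ and $v$ are standard Brownian motions, as are any further coordinates when $d>6+2m$. For signs $\omega=(\omega_{ij})_{i\in\mathsf I,\,j\in\mathbb Z^3}$ and a small constant $\gamma\in(0,1]$, let

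$$\begin{aligned}
d\tau_t&=dt+\lambda\,dW^\tau_t,\\
dz_t&=\chi_1(\tau_t)\arctan(v_t)\,dt+\lambda\,dW_t^z,\\
dx_t&=\Big\{\theta+\gamma\chi_2(\tau_t)\,r^s\sum_{i,j}\omega_{ij}\,b(Kz_t-i)\,b(w_t/r-j)\Big\}dt+\lambda\,dW_t^x,\\
d\zeta_t&=\gamma\chi_2(\tau_t)\,\rho^s\psi_k(x_t/\rho)\,dt+\lambda\,dW_t^\zeta .
\end{aligned}\tag{4.1}$$

Here $\arctan$ acts componentwise and all the Brownian motions are independent. The coordinate $z$ selects among $M$ independent instances of the detection problem.

The observation density is $1+y\sin\zeta$ for $y\in[-1/2,1/2]$. The data are $y_1=1/2$ and $y_2=\dots=y_n=0$.

At most $2^{m+3}$ bumps overlap at any point, and $K\le1/r$. Hence the last two drifts at $\theta=0$ have $\mathcal C^s$-norm at most $C\gamma$. For small $\gamma$, all these models lie in $\mathcal M(s,\lambda)$. They are smooth, and for $\lambda>0$ they satisfy (D1–2) of [5] with observation space $[-1/2,1/2]$.

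**Proposition 4.1.** *Let $k\in\{1,2\}$, $1\le s<3$ and $m\in\mathbb N_0$. For every sufficiently small $\gamma$ there is $c>0$ with the following property. Let $\rho\le c$, and let $\lambda,K$ be as above. An algorithm with expected cost at most $cK^mr^{-2}$ on every model (4.1) has RMSE at least $c\rho^{s-k}K^{-m/2}$ for $\mathfrak L_k$ on one of them.*

### 4.2 Infinitely many scales

Take $\lambda=0$ and $m=1$. Then $\tau_t=t$, and for $t\ge1/4$ the coordinate $z_t$ equals

$$Z=\int_0^{1/4}\chi_1(t)\arctan(v_t)\,dt.\tag{4.2}$$

This variable has a density, as shown in Appendix A. We can therefore choose smooth functions $f_\nu:\mathbb R\to[0,1]$, $\nu\in\mathbb N$, with disjoint compact supports, $\|f_\nu\|_{\mathcal C^3}\le2^{-\nu}$ and $\mathbb E[f_\nu(Z)^2]>0$.

Given scales $\rho_\nu=r_\nu^{s+1}\in(0,1)$ and signs $(\omega_{\nu j})_{\nu\in\mathbb N,\,j\in\mathbb Z^3}$, replace the last two drifts in (4.1) by

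$$\theta+\gamma\chi_2(\tau)\sum_{\nu,j}f_\nu(z)\,r_\nu^s\,\omega_{\nu j}\,b(w/r_\nu-j),\qquad\gamma\chi_2(\tau)\sum_\nu f_\nu(z)\,\rho_\nu^s\,\psi_k(x/\rho_\nu).\tag{4.3}$$

Both series converge in $\mathcal C^s$, uniformly in the scales and signs. For small $\gamma$ these models lie in $\mathcal M(s,0)$. They are used for Theorem 2.2(ii).

## 5 Summary

For additive noise and sufficiently large fixed dimension, we have found the exact power of the ellipticity constant in the cost of estimating the score and the Hessian, over the range of accuracies covered by both Theorem 2.1 and Theorem 3.1. Requiring unbiasedness does not change this power. The smoothness needed to dispense with ellipticity is strictly greater than that needed for the derivative to exist.

We have not settled the critical cases $s=s_k$, the need for the logarithm in Theorem 3.1(i), or small dimensions. The lower bounds carry over to any larger class that allows state-dependent diffusion matrices, but we do not have matching upper bounds there.

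## Appendix A. Proofs for Theorems 2.1 and 2.2

### Proof of Proposition 4.1

We put a prior on $\omega$. Let $\xi_i$, $i\in\mathsf I$, be independent uniform signs. Given these, let the $\omega_{ij}$ be independent signs with mean $r\xi_i$. The $M$ blocks $(\xi_i,(\omega_{ij})_j)$ are independent. Put $\bar\xi=\sum_i\xi_i$.

We write $\mathbb E_W$ for expectation over the Brownian motions in (4.1) alone. Variances and covariances refer to the prior and to the algorithm's random input.

**Step 1: each block is visited with probability $O(1/M)$.** Define $Z\in[-1/4,1/4]^m$ by (4.2). Its coordinates are independent. For one coordinate write $v_t=tG+B_t$, where $G$ is standard normal and $B$ is an independent Brownian bridge.

Given $B$, that coordinate of $Z$ is increasing in $G$, with derivative at least $c/(1+G^2+\sup B^2)$. Its conditional density is therefore at most $C(1+\sup B^2)$. Hence $Z$ has a bounded density.

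Let $\overline W=\sup_{t\le1}(|W^\tau_t|+|W^z_t|)$, which is independent of $Z$. For $t\le1$,

$$\chi_2(\tau_t)>0\quad\Longrightarrow\quad|z_t-Z|\le C\lambda\overline W.\tag{A.1}$$

For $t\ge1/4$ this follows from the Lipschitz property of $\chi_1$. For $t<1/4$ the hypothesis forces $\lambda\overline W\ge1/4$, while $|z_t-Z|\le C+\lambda\overline W$.

Let $V_i$ be the event that $\chi_2(\tau_t)b(Kz_t-i)>0$ for some $t\le1$. By (A.1) and $\lambda\le1/K$,

$$\mathbb P(V_i)\le C\,\mathbb E\big[(K^{-1}+C\lambda\overline W)^m\big]\le C/M.\tag{A.2}$$

**Step 2: the size of $\mathfrak L_k$.** Set

$$T_{ij}(t)=\int_0^t\chi_2(\tau_{t'})\,b(Kz_{t'}-i)\,b(w_{t'}/r-j)\,dt',\qquad J_t=\frac1r\sum_{i,j}\omega_{ij}T_{ij}(t).$$

Since $r^s/\rho=1/r$, we have $x_t/\rho=\theta t/\rho+\gamma J_t+\lambda W_t^x/\rho$. Integrating out $W^\zeta$ gives

$$p(\theta)=1+c_\lambda\mathbb E_W[\sin Y(\theta)],\qquad Y(\theta)=\gamma\rho^s\int_0^1\chi_2(\tau_t)\psi_k(x_t/\rho)\,dt,$$

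where $c_\lambda=e^{-\lambda^2/2}/2\in[1/4,1/2]$. We have $|Y^{(j)}|\le\rho^{s-j}$ for $j\le2$. Integrating out $W^x$ gives $\mathbb E_W[Y^{(k)}(0)]=\gamma\rho^{s-k}\Phi$, where

$$\Phi=\int_0^1t^ke^{-\lambda^2t/(2\rho^2)}\,\mathbb E_W[\chi_2(\tau_t)\sin(\gamma J_t)]\,dt .$$

Now $(\sin Y)'=Y'\cos Y$ and $(\sin Y)''=Y''\cos Y-(Y')^2\sin Y$. It follows that

$$p(0)=1+\rho^sA_0,\qquad p'(0)=\rho^{s-1}A_1,\qquad p^{(k)}(0)=\rho^{s-k}(c_\lambda\gamma\Phi+\rho^{2s}A_2).\tag{A.3}$$

Here each of $\Phi,A_0,A_1,A_2$ is the $\mathbb E_W$-expectation of a variable that is bounded by $C$ and depends on $\omega$ only through $(J_t)_{t\le1}$. Substituting into (3.7),

$$\mathfrak L_k=\rho^{s-k}(c_\lambda\gamma\Phi+\rho^s\Psi),\qquad\Psi=\frac{\rho^sA_2-c_\lambda\gamma\Phi A_0}{p(0)}-(k-1)\frac{A_1^2}{p(0)^2}.$$

Changing block $i$ alters $J$ only on $V_i$. By (A.2) and $p(0)\ge1/2$, it changes $\Phi$ and $\Psi$ by at most $C/M$. The Efron–Stein inequality gives

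$$\operatorname{Var}(\Psi)\le C/M,\qquad\operatorname{Var}(\mathfrak L_k)\le C\rho^{2(s-k)}/M.\tag{A.4}$$

**Step 3: $\mathfrak L_k$ is correlated with $\bar\xi$.** Condition on the Brownian motions and put $\bar\xi_V=\sum_i\xi_i\mathbb I_{V_i}$. The signs $\xi_i$ of unvisited blocks are centred and independent of $J$. We may therefore replace $\bar\xi$ by $\bar\xi_V$ in $\mathbb E[\bar\xi\,\chi_2(\tau_t)\sin(\gamma J_t)]$.

We have $\mathbb E[\xi_i\omega_{ij}]=r$, and $\mathbb E[\omega_{ij}\omega_{ij'}]=r^2$ for $j\ne j'$. With $T(t)=\sum_{i,j}T_{ij}(t)\le1$, this gives

$$\mathbb E[\bar\xi_VJ_t\mid W]=T(t),\qquad\mathbb E[J_t^2\mid W]\le1+r^{-2}\sum_{i,j}T_{ij}(t)^2\le1+r^{-2}H,$$

where

$$H=\int_0^1\!\!\int_0^1\mathbb I\{|w_{t'}-w_{t''}|_\infty\le2r\}\,dt'\,dt''.$$

Because $w$ is three-dimensional,

$$\mathbb E[H]\le C\int_0^1\min\{1,r^3t^{-3/2}\}\,dt\le Cr^2 .$$

Moreover $|\bar\xi_V|\le\sum_i\mathbb I_{V_i}$. This sum is independent of $w$, and its mean is at most $C$ by (A.2). Hence $\mathbb E[|\bar\xi_V|J_t^2]\le C$. Using $|\sin u-u|\le u^2/2$, we obtain

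$$\mathbb E[\bar\xi\,\chi_2(\tau_t)\sin(\gamma J_t)]\ge\gamma\,\mathbb E[\chi_2(\tau_t)T(t)]-C\gamma^2 .$$

For small $\rho$, (A.1) shows that, with probability at least $1/2$, we have $\chi_2(\tau_t)=1$ and $z_t\in[-1,1]^m$ for all $t\in[3/4,1]$. On this event the bumps sum to one during that interval, so $T(t)\ge t-3/4$. Since $\lambda\le\rho$,

$$\operatorname{Cov}(\Phi,\bar\xi)\ge c\gamma-C\gamma^2\ge c\gamma/2\tag{A.5}$$

for all sufficiently small $\gamma$, with $c,C$ independent of $\gamma$.

Fix such a $\gamma$. By (A.4), $|\operatorname{Cov}(\Psi,\bar\xi)|\le C$. For small $\rho$ we conclude that

$$\operatorname{Cov}(\mathfrak L_k,\bar\xi)\ge c\rho^{s-k}.\tag{A.6}$$

**Step 4: an algorithm learns little about $\bar\xi$.** Consider an algorithm with expected cost at most $N$ on every model. Its output $\hat{\mathfrak L}$ may be assumed square integrable under the prior, since otherwise the conclusion is immediate.

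Each evaluation is determined by at most $2^{m+3}$ signs $\omega_{ij}$. Reveal these one at a time, skipping those already seen. At every stage the $\xi_i$ are conditionally independent, given the random input and the revealed signs. Revealing $\omega_{ij}$ changes only the conditional mean $\mu_i$ of $\xi_i$, which becomes

$$\frac{\mu_i+r\omega_{ij}}{1+r\omega_{ij}\mu_i}.$$

This change is at most $2r$ when $r\le1/2$.

The conditional mean of $\bar\xi$ is thus a bounded martingale that starts at zero, has increments at most $2r$, and is constant once the algorithm stops. Its final value $\hat\xi$ satisfies $\mathbb E[\hat\xi^2]\le Cr^2N$.

The variable $\bar\xi-\hat\xi$ has $\mathbb L_2$-norm at most $\sqrt M$ and is orthogonal to $\hat{\mathfrak L}$. By (A.4) and (A.6),

$$\sqrt M\,\|\mathfrak L_k-\hat{\mathfrak L}\|_2\ge\operatorname{Cov}(\mathfrak L_k,\bar\xi)-\operatorname{Cov}(\mathfrak L_k,\hat\xi)\ge\rho^{s-k}\big(c-Cr\sqrt{N/M}\big).$$

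Some model has mean square error at least the prior average. Since $K^m\le M\le3^mK^m$, the proposition follows. ∎

### Proof of Theorem 2.1

Take $\rho=\lambda$ and $m=\lceil2(s+1)A\rceil$. Let $c_0\le1$ be the constant of Proposition 4.1, and set

$$K=\Big\lfloor\big(c_0\lambda^{s-k}/(2\varepsilon)\big)^{2/m}\Big\rfloor .$$

For $\lambda^{s-k+A}\le\varepsilon\le c_0\lambda^{s-k}/2$, we have $1\le K\le\lambda^{-2A/m}\le1/r$. The error bound in the proposition is then at least $2\varepsilon$. An algorithm with RMSE at most $\varepsilon$ must therefore have worst-case expected cost greater than

$$c_0K^mr^{-2}\ge c\,\lambda^{2(s-k)-2/(s+1)}\varepsilon^{-2}=c\,\lambda^{-\kappa_k(s)}\varepsilon^{-2}.\qquad∎$$

### Proof of Theorem 2.2

For (i), apply Proposition 4.1 with $m=0$, $\lambda=0$ and $c_0\rho^{s-k}=2\varepsilon$.

For (ii), use the models (4.3). Fix $\nu$ and all signs outside the block $\omega_\nu=(\omega_{\nu j})_j$. Give $\omega_\nu$ the prior above, with a single hidden sign $\xi$ and bias $r_\nu\xi$.

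Conditionally on $Z$ with $f_\nu(Z)>0$, the system is (4.1) with $m=0$, $\rho=\rho_\nu$, and $\gamma$ replaced by $\gamma f_\nu(Z)$. For $0\le j\le k$ write $p^{(j)}(0)=p_j+\pi_j$, where $\pi_j$ is the contribution of the event $\{f_\nu(Z)>0\}$ to the $j$th derivative of $\mathbb E_W[\sin\zeta_1]/2$.

The $p_j$ do not depend on $\omega_\nu$. They are bounded because $s>k$, and $p_0\ge1/2$. By (A.3), $|\pi_j|\le C\rho_\nu^{s-j}$. Hence

$$\mathfrak L_k=\text{const}+\pi_k/p_0+O(\rho_\nu^{s-k+1}).$$

Together with (A.3) and (A.5), this gives

$$\operatorname{Var}(\mathfrak L_k)\le C\rho_\nu^{2(s-k)},\qquad\operatorname{Cov}(\mathfrak L_k,\xi)\ge\rho_\nu^{s-k}\big(c\,\mathbb E[f_\nu(Z)^2]-C\rho_\nu\big).$$

Step 4 now applies with $M=1$. It yields $c_\nu\in(0,1)$, independent of all the scales and of the fixed signs, with the following property when $\rho_\nu\le c_\nu$:

$(*)$ An algorithm with expected cost at most $c_\nu r_\nu^{-2}$ for every $\omega_\nu$ has RMSE at least $c_\nu\rho_\nu^{s-k}$ for some $\omega_\nu$.

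Since $\kappa_k(s)>0$, we can choose the scales so that $\rho_\nu\le c_\nu$ and $c_\nu^3\rho_\nu^{-\kappa_k(s)}\to\infty$.

Suppose that an algorithm is unbiased, with finite variance and finite expected cost, for every $\omega$ in the compact space $\{-1,1\}^{\mathbb N\times\mathbb Z^3}$. For $R\in\mathbb N$, let $\Omega_R$ be the set of $\omega$ for which the expected cost and the second moment of the output are both at most $R$.

Each evaluation depends on at most eight signs. A run that stops at $\omega$ is therefore unchanged on a neighbourhood of $\omega$. By Fatou's lemma, $\Omega_R$ is closed. These sets cover the space, so by Baire's theorem some $\Omega_R$ contains a set defined by fixing finitely many signs.

For every large $\nu$, we can thus fix the other blocks and vary $\omega_\nu$ freely inside $\Omega_R$. Average $\lceil2R(c_\nu\rho_\nu^{s-k})^{-2}\rceil$ independent runs. The average has RMSE less than $c_\nu\rho_\nu^{s-k}$ and expected cost at most $3R^2(c_\nu\rho_\nu^{s-k})^{-2}$. By $(*)$,

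$$3R^2>c_\nu^3\rho_\nu^{-\kappa_k(s)}$$

for all large $\nu$, which is a contradiction. ∎

## Appendix B. Proofs for Theorem 3.1

For real $|\theta|\le1$, we regard $\theta$ as an extra state coordinate with no drift and no noise. After a smooth cutoff outside $[-1,1]$, the drift $a$ and the function $\varphi$ have $\mathcal C^s$-norm at most $C$ in the extended state.

Fix $\eta\in(0,1]$. A *triple* $x=(x_-,x_0,x_+)$ lists the values of a quantity at $\theta=-\eta,0,\eta$. Functions act on triples entrywise. Put

$$\delta^1x=(x_+-x_0,\ x_--x_0),\qquad\delta^2x=x_+-2x_0+x_- .$$

We write $x\lesssim u$ if $\|x\|_q\le C_qu$ for every $q\in[2,\infty)$. Taylor's formula gives

$$\begin{aligned}|\delta^1f(x)|+|\delta^2f(x)|&\le C\|f\|_{\mathcal C^\beta}|\delta^1x|^\beta&&(0\le\beta\le1),\\|\delta^2f(x)|&\le C\|f\|_{\mathcal C^\beta}\big(|\delta^2x|+|\delta^1x|^\beta\big)&&(1\le\beta\le2).\end{aligned}\tag{B.1}$$

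Finally, set

$$\alpha_k=\big((s\wedge(k+1))-k\big)_+,\qquad\Theta_k(u)=\min\big\{u\,\eta^{(s\wedge(k+1))-1},\ u^{\alpha_k}\eta^{s\wedge k}\big\}.$$

**Lemma B.1.** *Let $\|f\|_{\mathcal C^s}\le C$ and $u\in(0,1]$. Let $x,y$ be random triples with $\delta^1x,\delta^1y\lesssim\eta$, $\delta^2x\lesssim\eta^{s\wedge2}$ and $e=y-x\lesssim u$. Then for $k\in\{1,2\}$ and $q\ge2$,*

$$\|\delta^k[f(y)-f(x)]\|_q\le C_q\big\{\|\delta^ke\|_q+(k-1)\eta^{(s\wedge2)-1}\|\delta^1e\|_{2q}+\Theta_k(u)\big\}.$$

*Proof.* Let $x'=x+e_0$ and $\tilde f=f(\cdot+e_0)-f$. Then

$$f(y)-f(x)=[f(y)-f(x')]+\tilde f(x).$$

We have $y_0=x_0'$ and $y_\pm-x'_\pm=e_\pm-e_0$. Both differences of the bracket are therefore at most $C|\delta^1e|$. This suffices if $k=1$ or $s=1$. For $s>1$,

$$f(y_\pm)-f(x_\pm')=\nabla f(y_0)(e_\pm-e_0)+O\big((|\delta^1x|+|\delta^1y|)^{(s\wedge2)-1}|\delta^1e|\big).$$

Adding these two identities and using Hölder's inequality bounds the bracket for $k=2$.

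For the remaining term, $\|\tilde f\|_{\mathcal C^\beta}\le C|e_0|$ when $\beta=(s\wedge(k+1))-1$, and $\|\tilde f\|_{\mathcal C^\beta}\le C|e_0|^{\alpha_k}$ when $\beta=s\wedge k$. Both values of $\beta$ are at most $s\wedge k$. Applying (B.1) with each gives $\delta^k\tilde f(x)\lesssim\Theta_k(u)$. ∎

**Lemma B.2.** *Let $1\le s<3$. Uniformly on $\mathcal M(s,0)$, for $|\theta|\le1$, $l\in\mathbb N_0$ and $k\in\{1,2\}$,*

$$F^l(\theta)-F(\theta)\lesssim u_l,\qquad\delta^kF^l\lesssim\eta^{s\wedge k},\qquad\delta^k(F^l-F)\lesssim\Theta_k(u_l)+\eta^{s\wedge k}\Delta_l^{(1+\alpha_k)/2}.$$

*Proof.* We use the notation of (3.2).

*Stability.* The weights $\ell_i(t)$ sum to one, have bounded moments and do not depend on $\theta$. They are independent of the triple $X^l_{t_j}$. Hence (B.1) gives

$$\|\delta^1X^l_{t_{j+1}}\|_q\le(1+Ch)\|\delta^1X^l_{t_j}\|_q,$$

so that $\delta^1X^l_t\lesssim\eta$. Using this in (B.1),

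$$\|\delta^2X^l_{t_{j+1}}\|_q\le(1+Ch)\|\delta^2X^l_{t_j}\|_q+Ch\eta^{s\wedge2}.$$

Since $\delta^2X_0^l=0$, the differences $\delta^k$ of $X_t^l$, $x_i$, $a(x)$, $I_t$ and $F^l$ are all $\lesssim\eta^{s\wedge k}$. Gronwall's lemma gives the same bound for the exact solution.

*The residual.* Let $\bar x_t=x+(t-t_j)a(x)+\sigma(W_t-W_{t_j})$. Let $P$ be the Taylor polynomial of $a$ at $x$ of degree $\lceil s\rceil-1$. Interpolation reproduces polynomials, so $\sum_i\ell_i(t)P(x_i)=P(\bar x_t)$. Hence $I_t-a(\bar x_t)\lesssim h^{s/2}$.

Also $I_t-a(x)\lesssim h^{1/2}$, so $X_t^l-\bar x_t\lesssim h^{3/2}$. As $s<3$, we get $\mathcal E_t\lesssim h^{s/2}$.

Next write $\mathcal E_t=\sum_i\ell_i(t)[a(X_t^l)-a(x_i)]$. We have $X_t^l-x_i\lesssim h^{1/2}$ and $\delta^k(X_t^l-x_i)\lesssim h\eta^{s\wedge k}$. Lemma B.1 with $u=h^{1/2}$ gives

$$\delta^k\mathcal E_t\lesssim\eta^{s\wedge k}h^{\alpha_k/2}.$$

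*The accumulated residual.* The error $e_t=X_t^l-X_t$ satisfies

$$e_t=\int_0^t[a(X^l_{t'})-a(X_{t'})]\,dt'+\overline{\mathcal E}_t,\qquad\overline{\mathcal E}_t=\sum_{j:\,t_{j+1}\le t}h\,\mathcal E_{U_j}-\int_0^t\mathcal E_{t'}\,dt'.$$

On $[t_j,t_{j+1})$ the residual is determined by $W$ and $U_0,\dots,U_{j-1}$. Conditionally on $W$, the sequence $\overline{\mathcal E}_{t_j}$ is therefore a martingale. Burkholder's inequality, with a direct bound for the last incomplete step, gives

$$\overline{\mathcal E}_t\lesssim u_l,\qquad\delta^k\overline{\mathcal E}_t\lesssim E_k:=\eta^{s\wedge k}h^{(1+\alpha_k)/2}.$$

*The error.* Gronwall's lemma gives $e_t\lesssim u_l$. Lemma B.1 and Gronwall's lemma then give, in turn,

$$\delta^1e_t\lesssim\Theta_1(u_l)+E_1,\qquad\delta^2e_t\lesssim\Theta_2(u_l)+E_2+\eta^{(s\wedge2)-1}\big(\Theta_1(u_l)+E_1\big).$$

The last term is at most $\Theta_2(u_l)+E_2$. For the $E_1$ part this follows from $\alpha_1\ge\alpha_2$. For the $\Theta_1$ part, with $u\le1$, it follows from

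$$\eta^{s-1}\Theta_1(u)\le\min\{u\eta^{s-1},\eta^s\}\quad(s\le2),\qquad \eta\,\Theta_1(u)=u\eta^2\le\min\{u\eta^{s-1},u^{s-2}\eta^2\}\quad(2<s<3).$$

A final application of Lemma B.1, to $f=\varphi$, completes the proof. ∎

**Lemma B.3.** *If $1\le s<s_k$, the expansion (3.4) has weight at most $C\eta^{-\kappa_k(s)/2}$.*

*Proof.* Level $l$ costs at most $C/\Delta_l$. By Lemma B.2, the weight is at most

$$C\eta^{-k}\Big\{\eta^{s\wedge k}+\sum_l\Delta_l^{-1/2}\Theta_k(u_l)+\sum_l\min\{\Delta_l^{s/2},\eta^{s\wedge k}\}\Big\}.$$

Here $\alpha_k=(s-k)_+<1/(s+1)$, and

$$\Delta_l^{-1/2}\Theta_k(u_l)=\min\big\{\Delta_l^{s/2}\eta^{s-1},\ \Delta_l^{((s+1)\alpha_k-1)/2}\eta^{s\wedge k}\big\}.$$

The first entry decreases geometrically in $l$ and the second increases geometrically. Both equal $\eta^{s-1/(s+1)}$ at the step size $\eta^{2/(s+1)}$. The first sum is therefore at most $C\eta^{s-1/(s+1)}$.

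The other terms in braces are at most $C\eta^{s\wedge k}\log(2/\eta)$. This obeys the same bound, because $s\wedge k=s-\alpha_k>s-1/(s+1)$. ∎

We also need a strong order above $1/2$ for the Euler scheme, with a constant that does not involve $\lambda$.

**Lemma B.4.** *Uniformly on $\mathcal M(1,0)$ and for $|\theta|\le1$, we have $\|\tilde F^l(\theta)-F(\theta)\|_2\le C\Delta_l^{7/12}$.*

*Proof.* Let $h=\Delta_l$ and $Y_t=a(X_t)-a(X_{\underline t})$, so that $\|Y_t\|_2\le Ch^{1/2}$. By Gronwall's lemma it suffices to bound $\|\int_0^tY_{t'}dt'\|_2$.

Put $H=h^{2/3}\ge h$ and let $t\ge H$. For $t'\in\{\underline t,t\}$, the variable $X_{t'}$ differs by at most $CH$ from $X_{t-H}+\sigma(W_{t'}-W_{t-H})$. Given the past $\mathcal F_{t-H}$, the latter has the law of $X_{t-H}+(t'-t+H)^{1/2}\sigma G$, with $G$ standard normal. Since $a$ is Lipschitz,

$$|\mathbb E[Y_t\mid\mathcal F_{t-H}]|\le C(H+hH^{-1/2})\le Ch^{2/3}.$$

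Split the double integral for the second moment according to whether the two times differ by less than $H$. This gives

$$\Big\|\int_0^tY_{t'}\,dt'\Big\|_2^2\le C(Hh+h^{1/2}h^{2/3})\le Ch^{7/6}.\qquad∎$$

**Lemma B.5.** *If $1\le s<s_k$ and $\lambda\in(0,1]$, then (3.5) holds on $\mathcal M(s,\lambda)$. Its weight is at most $C\lambda^{-\kappa_k(s)/2}\log^{3/2}(2/\lambda)$.*

*Proof.* The $j$th coefficient of $R_Q$ has modulus $2(Q!)^2/((Q-j)!(Q+j)!)\le2$. Put $\eta_j=j\lambda/(2Q)$. Since $\kappa_k(s)\le3$, Lemma B.3 shows that $R_Qp$ has weight at most

$$C\sum_{j=1}^Q\eta_j^{-\kappa_k(s)/2}\le C\lambda^{-\kappa_k(s)/2}\sum_{j=1}^Q(2Q/j)^{3/2}\le C\lambda^{-\kappa_k(s)/2}Q^{3/2}.$$

It remains to justify (3.5) and to show that its series has bounded weight.

For an entire function $f$, write $D_z^kf=\psi(z^2)$, where $\psi$ is entire and $\psi(0)=f^{(k)}(0)$. Then $R_Qf$ is the value at zero of the polynomial interpolating $\psi$ at the points $\eta_j^2$. Hermite's remainder formula reads

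$$K_Qf=\frac1{2\pi\mathrm i}\oint_{|u|=\lambda^2}\frac{\psi(u)}u\prod_{j=1}^Q\frac{-\eta_j^2}{u-\eta_j^2}\,du.$$

Each factor in the product has modulus at most $1/3$. Hence, for a random entire function $f$ and every order $Q$,

$$\|K_Qf\|_2\le4\lambda^{-2}3^{-Q}\sup_{|z|\le\lambda}\|f(z)\|_2.\tag{B.2}$$

Define $\Gamma$ as $\Gamma^l$, with the exact solution in place of the Euler scheme. Girsanov's theorem gives $p(\theta)=\mathbb E[\Gamma(\theta)]$. The entire function $\Gamma$ is locally bounded in $\mathbb L_2$. By Cauchy's formula, $p$ is analytic and $K_Qp=\mathbb E[K_Q\Gamma]$.

For $|z|\le\lambda$ we have $\|\beta_z\|_{\mathcal C^1}\le C$, since $\sigma^{-1}$ has norm at most $1/\lambda$. The exponentials in $\Gamma^l(z)$ and $\Gamma(z)$ thus have bounded moments of all orders. Their exponents differ by a variable $\lesssim\Delta_l^{1/2}$, by the Burkholder–Davis–Gundy inequality and the usual strong error of the Euler scheme. Using $|e^x-e^y|\le|x-y|(|e^x|+|e^y|)$, we obtain

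$$\sup_{|z|\le\lambda}\|\Gamma^l(z)\|_2\le C,\qquad\sup_{|z|\le\lambda}\|\Gamma^l(z)-\Gamma(z)\|_2\le C\Delta_l^{1/2}.\tag{B.3}$$

By (B.2) and (B.3), $K_Qp=\sum_l\mathbb E[K_Q(\Gamma^l-\Gamma^{l-1})]$. Now write $K_Q=K_{Q\vee l}+(R_{Q\vee l}-R_Q)$. The second operator involves only real arguments, where $\Gamma^l$ and $\tilde F^l$ have the same mean. This proves (3.5).

The $l$th term of the series costs at most $C(1+l)2^l$. By (B.2), (B.3) and Lemma B.4, its $\mathbb L_2$-norm is at most

$$C\lambda^{-2}\big(3^{-(Q\vee l)}2^{-l/2}+\mathbb I\{l>Q\}\,l^2\,2^{-7l/12}\big).$$

The series therefore has weight at most $C\lambda^{-2}2^{-Q/13}\le C$. ∎

### Proof of Theorem 3.1

*The reciprocal.* By Lemma B.2, the expansion of $p(0)$ has weight at most $C\sum_l\Delta_l^{s/2}\le C$. Since $\Lambda^{-n}\le p(0)\le\Lambda^n$, we have $\mathbb E[(1-\varpi P_1)^2]\le1-\varpi\Lambda^{-n}$. Hence (3.6) holds and has bounded weight.

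*The derivative when $s>k$.* The process $X-\sigma W$ solves an ordinary differential equation whose field is uniformly $\mathcal C^s$ in the state. The variational equations and Gronwall's lemma show that $F^{(k)}$ exists on $[-1,1]$, and is bounded and $\alpha_k$-Hölder with deterministic constants. Therefore $p^{(k)}(0)=\mathbb E[F^{(k)}(0)]$ and $|D_\eta^kF-F^{(k)}(0)|\le C\eta^{\alpha_k}$. Lemma B.2 with $\eta=u_l$ gives

$$\|D^k_{u_l}F^l-F^{(k)}(0)\|_2\le C\Delta_l^{\vartheta/2},\qquad\vartheta=\min\{(s+1)\alpha_k,\ 1+\alpha_k\}.\tag{B.4}$$

This proves (3.3). If $s>s_k$, then $\vartheta>1$ and (3.3) has bounded weight.

*Parts (i) and (ii).* Let $S\ge1$ be the bound on the weight of $p^{(k)}(0)$. It is given by Lemma B.5 in case (i) and is a constant in case (ii).

When $k=2$, the derivative $p'(0)$ also has an expansion of weight at most $CS$. For $s>\sqrt2$ this follows from (B.4). For $s\le\sqrt2$ it follows from Lemma B.5 with smoothness one, because $\kappa_1(1)=1<2\le\kappa_2(s)$.

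In (3.7), estimate each derivative with variance at most $\varepsilon^2$ and each reciprocal with variance at most $(\varepsilon/S)^2$. By independence the result is unbiased. We have $|p^{(k)}(0)|\le S$, and $|p'(0)|\le C$ since $F$ is Lipschitz. The variance is therefore at most $C\varepsilon^2$. By (3.1), the expected cost is at most $CS^2\varepsilon^{-2}$. Rescaling $\varepsilon$ by a constant proves (i) and (ii).

*Part (iii).* Here $\vartheta=(s-k)(s+1)<1$. Truncate (3.3) at the first level $L$ with $\Delta_L^{\vartheta/2}\le\varepsilon$. By (B.4), the bias is at most $C\varepsilon$ and the weight is at most $C\Delta_L^{(\vartheta-1)/2}$. By (3.1), variance $\varepsilon^2$ is reached at expected cost at most

$$C\Delta_L^{\vartheta-1}\varepsilon^{-2}\le C\varepsilon^{-2/\vartheta}.$$

The other factors needed in (3.7) have expansions of bounded weight, and all the factors are bounded. Estimating those other factors with variance at most $\varepsilon^2$ gives RMSE at most $C\varepsilon$, at an additional cost of at most $C\varepsilon^{-2}$. Rescaling $\varepsilon$ completes the proof. ∎
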